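# Regret Minimization for Bandits with Announced Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adversarial bandits in which the learner is told, before each round, which arm has been best so far. With $N$ arms, $T$ rounds and at most $\Lambda\ge2$ distinct leaders, we prove that the minimax regret against an oblivious adversary is
$$\Theta\big(\min\{T,\ \sqrt{T\Lambda},\ N^{1/4}\sqrt T\}\big).$$
The result holds for all values of the parameters and hides no logarithmic factors. Thus the full information guarantee for few leading experts survives when the learner sees only its own loss and the name of the leader. Against an adaptive adversary, we show that regret of order $\min\{T,\sqrt{NT}\}$ remains unavoidable.

**Keywords:** Regret Minimization, Multi-Armed Bandits, Leading Experts.

## 1. Introduction

In decision-theoretic online learning, an adversary assigns a loss $\ell_{i,t}\in[0,1]$ to each of $N$ arms in each round $t$, and a learner picks an arm $I_t$. Write $L_{i,t}=\sum_{s\le t}\ell_{i,s}$ and $L_t^*=\min_iL_{i,t}$. The learner's regret is $R_T=\sum_{t\le T}\ell_{I_t,t}-L_T^*$. For large $T$, the optimal expected regret has order $\sqrt{T\ln N}$ if all losses are observed, and $\sqrt{TN}$ if only $\ell_{I_t,t}$ is.

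Gofer, Cesa-Bianchi, Gentile and Mansour (2013) showed that with full information the dependence on $N$ can be removed. If only $\Lambda$ arms ever lead in cumulative loss, regret $O(\sqrt{T\Lambda})$ is possible. No such bound holds for bandits, where finding even one permanent leader is hard. Full information, however, provides two separate services here: it identifies the leaders, and it measures their losses. We ask what is possible when only the first is available.

Consider, for example, a driver choosing among very many routes. A traffic service publishes the route with the best record to date, but no travel times. The driver learns only the duration of her own trip. Copying the recommendation can give linear regret even with two leaders. Can she nevertheless attain $\sqrt{T\Lambda}$? And what is the service worth when the leaders are many?

We answer both questions up to constant factors. Regret $O(\sqrt{T\Lambda})$ is attainable without knowing $\Lambda$. This rate is optimal up to $\Lambda\approx\sqrt N$, after which the minimax regret stays at $N^{1/4}\sqrt T$. With full information the corresponding threshold is $\Lambda\approx\ln N$. Below that smaller threshold, seeing all the other losses is worth only a constant factor.

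## 2. Bandits with announced leaders

The horizon $T$ is known. Except in Section 7, the adversary fixes in advance the losses and the leaders $m(t)\in\operatorname{argmin}_iL_{i,t}$, breaking ties as it likes.

For each round $t=1,\dots,T$:

1. The index $m(t-1)$ is announced.
2. The learner draws an arm $I_t$ and observes $\ell_{I_t,t}$.

By *time $t$* we mean the moment when $m(t)$ is announced. Let $\Lambda_T=|\{m(0),\dots,m(T-1)\}|$. If ties favor earlier leaders, this is the quantity $\Lambda_{0,T}$ of Gofer et al. Let $V(N,\Lambda,T)$ be the minimax value of $\mathbb E R_T$ over sequences with $\Lambda_T\le\Lambda$.

**Theorem 1** *For all $N\ge\Lambda\ge2$ and $T\ge1$,*
$$V(N,\Lambda,T)=\Theta\big(\min\{T,\ \sqrt{T\Lambda},\ N^{1/4}\sqrt T\}\big).$$

The theorem combines Corollary 4 with Theorems 5 and 7. All implicit constants are absolute, and we have not optimized them. Proofs appear in Appendix A.

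## 3. Related work

Gofer et al. (2013) treat each new leader as an approximate clone of an earlier one. They prove that $\sqrt{T\Lambda}$ is optimal with full information when $\Lambda$ is at most logarithmic in $N$. Their bandit algorithm Exp3.C assumes perfect clones. Even granting that assumption, its bound for a chain of $\Lambda$ leaders has order $\Lambda^{3/2}\sqrt{T/\ln\Lambda}$.

The closest work is by Hazan and Koren (2016), who use announced leaders to save computation. They obtain regret $O(\sqrt{T\Lambda\ln(\Lambda T)})$ for known $\Lambda$, and $\widetilde O(N^{1/4}\sqrt T)$ in general. Their algorithms read polylogarithmically many losses per round, including losses of unplayed arms. We borrow their key observation, which they relate to Aldous (1983): after the last time a randomly sampled arm leads, few distinct leaders remain. Our bounds need only the played loss and remove all the logarithms, so they also improve the regret guarantees in that model. We do not match its polylogarithmic running time per round. The lower bound of Hazan and Koren concerns the computation needed for constant average regret, whereas ours covers every horizon.

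Other ordinal feedback models reveal the best arm of the current round (Bacchiocchi et al., 2026) or replace numerical feedback by rankings (Liu et al., 2026).

Several of our tools are known. The normalization step and the function $1/(c-z)$ come from the INF algorithm of Audibert and Bubeck (2009). Running one bandit algorithm inside another follows Agarwal et al. (2017), with a bonus as in Foster et al. (2020) and Luo et al. (2022). Noise shared by all arms appears in the lower bounds of Gerchinovitz and Lattimore (2016). We add a halving recursion with summable overhead, and two ways of entering an arm at an unknown time without the $\ln T$ charge of Fixed Share (Herbster and Warmuth, 1998).

## 4. Adapting INF for announced leaders

Our algorithms are nested, so they need a guarantee that survives occasional use. A *follower* is an algorithm that is started at some time $s$ and hears $m(s),m(s+1),\dots$. In round $t$ it receives a number $\rho_t\in[0,1]$, determined by the past, and proposes a distribution $q_t$ over arms. With probability $\rho_t$ it is *consulted*: it draws an arm from $q_t$ and sees that arm's loss.

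For $\beta>0$, we call it an *$(n,a,\beta)$-follower* if
$$\mathbb E\sum_{s<t\le\tau:\ \rho_t\ge\beta}\Big(q_t\cdot\ell_t-\frac{\beta}{\rho_t}\Big)\le L_\tau^*-L_s^*+a \tag{1}$$
for every rule generating $\rho_t$ and all fixed $s\le\tau$ such that $m(s),\dots,m(\tau-1)$ take at most $n$ values. The threshold $\beta$ can always be raised, by treating smaller values of $\rho_t$ as zero. In our uses there are finitely many histories for each loss sequence, so all expectations are finite.

We build followers from *tickets*. A ticket has an owner, a position $z$, and a smooth function $\Psi\ge0$ on an interval $(-\infty,c)$, where $c\le\infty$. We require that $\Psi'$ increase from $0$ to $\infty$ and that $\Psi''$ be nondecreasing. The ticket's *mass* is $\Psi'(z)$. Tickets are opened at position $0$.

An owner is either an arm or the *assistant*, which is another follower, indexed by $0$, with threshold $\beta'$. The assistant owns one ticket, with function $(w/\gamma)e^{\gamma z}$ for some $w,\gamma\in(0,1]$. A *restart* replaces the assistant by a fresh copy and returns its ticket to position $0$.

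**Ticket scheme with threshold $\beta$.** For each round $t$:

1. Add to all positions the unique $\lambda_t\in\mathbb R$ that makes the masses sum to one. Let $p_{o,t}$ be the total mass of owner $o$.
2. If $\rho_t<\beta$, pass the number $0$ to the assistant, propose any distribution, and go to step 5. Otherwise call the round *active*, and pass $\rho_tp_{0,t}$ to the assistant.
3. If consulted, draw an owner from $p_t$. Play it if it is an arm, and otherwise consult the assistant. Set $\widetilde\ell_{o,t}=\ell_{I_t,t}/(\rho_tp_{o,t})$ for the drawn owner. All estimates not set in this way are zero.
4. Subtract $\widetilde\ell_{o,t}$ from the positions of the tickets of each owner $o$. Then add the bonus $c_t=\min\{1,\beta'/(\rho_tp_{0,t})\}$ to the assistant's position.
5. Hear $m(t)$ and make *edits*: open tickets, change their functions, or restart the assistant.

Let $\Phi=\sum\Psi(z)$, summed over tickets. The *cost* of an edit is the change it causes in $\Phi$, and may be negative. Number the times so that the scheme starts at time $0$, in which case $L_0^*$ need not vanish. Define
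$$S_t=\sum_{u=1}^t\lambda_u,\qquad G_t=\mathbb ES_t-(L_t^*-L_0^*),\qquad Q_t=\sum_{\text{tickets}}\frac{\Psi''(z)}{2p_{o,t}},$$
where $o$ is the ticket's owner and $Q_t$ is evaluated after step 1. The next lemma reduces the regret to $G$ and gives two ways of carrying a bound on $G$ forward in time.

**Lemma 2** *Let all the times named below be deterministic.*

*(i) If $J$ is the total cost of the edits through time $\tau$, including the initial tickets, then*
$$\mathbb E\sum_{t\le\tau\text{ active}}\Big(q_t\cdot\ell_t-\frac{Q_t+\beta'+\gamma}{\rho_t}\Big)\le L_\tau^*-L_0^*+G_\tau+\mathbb EJ .$$

*(ii) Suppose the assistant is an $(n',a',\beta')$-follower whose last start before time $t$ is at time $s$. If $m(s),\dots,m(t-1)$ take at most $n'$ values, then $G_t\le G_s+a'+\ln(1/w)/\gamma$.*

*(iii) Suppose arm $m(t-1)$ owns a ticket opened at time $b\le s<t$. Let $Z_s$ be its position at time $s$, and $z$ its position after step 1 of round $t$. If always $z\le(1-\theta)Z_s+c$, for constants $\theta\in[0,1]$ and $c$, then*
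$$G_t\le(1-\theta)G_s+\theta G_b+c.$$

## 5. Applications

**Few leading arms.** We handle $n$ leaders with two runs of an assistant built for slightly more than $n/2$. The obstacle is that arms from the first half may return during the second. If many return, one of them probably belongs to a small random sample, and that arm accounts for the whole period until its return. If few return, the assistant can absorb them.

Fix $\eta\in(0,1]$. For $n\ge2$ set
$$h=\lceil n/2\rceil,\qquad k=\lceil n^{2/5}\rceil,\qquad r=\lceil n^{4/5}\rceil,\qquad n'=h+k,$$
$$\gamma=\eta n^{-1/10},\qquad \alpha=\gamma/n^2,\qquad w=n^{-3}.$$
Label the leaders by order of first announcement, and call those times *births*, $0=b_1<b_2<\cdots$. Labels at most $h$ are *old*. At the start, draw $r$ labels independently and uniformly from $\{1,\dots,n\}$, and call them *marked*.

For $n>20$ we have $n'\le3n/4$. We then define $\mathcal F_n$ as the ticket scheme with assistant $\mathcal F_{n'}$, threshold $\beta_n=\beta_{n'}+4\gamma$, and the following edits.

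1. At its birth, each leader receives a *plain ticket* $(wn/\gamma)e^{\gamma z/n}$ and an *adjustable ticket*
$$\Psi_{y,\nu}(z)=we^{\alpha y}\Big(\frac1\alpha+\frac{e^{\nu(z-y)}-1}{\nu}\Big),$$
with *anchor* $y=0$.
2. The *rate* $\nu$ is $\gamma/r$ for marked arms. It is $\gamma/k$ for unmarked arms among the $k$ most recently announced distinct arms, and $\alpha$ for all others. At any time when the rate changes or $z<y$, the anchor is reset to $y=z$.
3. The assistant starts at time $0$ and restarts at $b_{h+1}$. It restarts at a later birth $b_j$ exactly when an old marked arm occurs among $m(b_{j-1}),\dots,m(b_j-1)$.

For $n\le20$, $\mathcal F_n$ uses plain tickets only, has no assistant ($\beta'=0$), and has threshold $4\gamma$. After hearing more than $n$ leaders, $\mathcal F_n$ stops updating and plays arbitrarily.

**Theorem 3** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\eta\in(0,1]$, $\mathcal F_n$ is an $(n,Cn/\eta,\beta_n)$-follower with $\beta_n\le C\eta$.*

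A doubling trick removes the need to know $n$.

**Corollary 4** *For each $\eta\in(0,1]$, a single algorithm $\mathcal F$ is an $(n,4Cn/\eta,C\eta)$-follower for every $n\ge1$. Moreover, a learner that knows only $T$ can guarantee $\mathbb ER_T=O(\sqrt{T\Lambda_T})$.*

**Many leading arms.** Now let $r=\lceil\sqrt N\rceil$. We assume $T\ge r$, since otherwise the trivial bound $T$ suffices. Split the rounds into $W$ consecutive *windows* of length $\Delta$, the last possibly shorter, where
$$\Delta=1\ \text{ if }T<N^{30},\qquad \Delta=\big\lfloor T/(24N^{15})\big\rfloor\ \text{ otherwise}.$$
In the second case $W\le48N^{15}$, so in both cases $\ln W=O(\ln N)$.

Run the ticket scheme with $\rho_t=\beta=1$, $\gamma=\eta=\sqrt{r/T}$, $w=1/W$, and assistant $\mathcal F$. Mark $r$ independent uniform arms. For each draw, open a ticket $T/(\sqrt{rT}-z)$ at time $0$. Restart the assistant at the end of every window that contains a round $t$ with $m(t-1)$ marked.

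If $T\ge N^{30}$, we must also control the regret while waiting for a window to end. Put
$$A=NT,\quad D=N^2\sqrt T,\quad \theta=N^{-2},\quad B_0=N^{-24}A,\quad \kappa=12N^{15}/T .$$
At time $0$, every arm receives two more tickets, which share a position $z$. Writing $d=D-z$, they are
$$\frac Ad\quad(\textit{slow})\qquad\text{and}\qquad\frac{B\bar d}{\big(d-(1-\theta)\bar d\,\big)^2}\quad(\textit{fast}),$$
defined for $d>0$ and $d>(1-\theta)\bar d$, respectively. After each round, multiply $B$ by $1-\kappa$, and then replace $\bar d$ by $\max\{\bar d,d\}$. At the start of each window, reset $B=B_0$ and $\bar d=d$. The fast ticket prevents a large advance of $z$ within a window, and its decay pays for its variance.

**Theorem 5** *For every number of leaders, this algorithm satisfies $\mathbb ER_T=O(N^{1/4}\sqrt T)$.*

## 6. Lower bounds

As in Gofer et al. (2013), we concatenate contests between two alternatives. Their construction halves the set of candidates after each contest, and so allows about $\log_2N$ contests. With bandit feedback, future contestants can instead keep up with the leader unnoticed. This allows order $\sqrt N$ contests.

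Let $1\le k\le\min\{N/2,T/4\}$, and set
$$v=\big\lfloor\sqrt{T/(4k)}\big\rfloor,\qquad \epsilon=1/(8v),\qquad n_0=\lfloor v^2/100\rfloor .$$
The losses are $\ell_{i,t}=\xi_t-g_{i,t}$. The $\xi_t$ are independent, with density $f(x)=4\cos^2(2\pi x)$ on $[1/4,3/4]$. The *gains* $g_{i,t}$ are zero unless specified below.

Choose $k$ disjoint pairs of arms. The first is $(1,2)$, and the others are uniformly random. Stage $j=1,\dots,k$ has two parts.

- **Duel.** The arms of pair $j$ gain $\sigma_t/8$ and $-\sigma_t/8$, where the $\sigma_t$ are independent fair signs. Both gain an extra $j/(64k)$ in the duel's first round. The duel ends when the sum of its signs reaches $\pm v$.
- **Catch-up.** For $v^2$ rounds, every arm of a later pair gains $\epsilon$ per round. We call these arms *hidden*.

The game is cut off at time $T$, and ties go to the smallest index. All losses lie in $[0,1]$.

Pair $j$ enters its duel with cumulative gain $(j-1)v/8$. No arm exceeds this by more than $(j-1)/(64k)$. Hence, after each round of stage $j$, the leader belongs to pair $j$. It follows that $\Lambda_T\le2k$, and that the announcements depend only on the signs and the pairs used so far.

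Let $H$ count the learner's pulls of hidden arms in catch-up rounds.

**Lemma 6** *If $k=1$ or $k\le\sqrt N/50$, then every learner has $\mathbb EH\le kv^2/4$.*

**Theorem 7** *For all $N\ge\Lambda\ge2$ and $T\ge1$, we have $V(N,\Lambda,T)=\Omega\big(\min\{T,\sqrt{T\Lambda},N^{1/4}\sqrt T\}\big)$.*

## 7. Announced leaders against an adaptive adversary

Our algorithms rely on the leaders being independent of the marked arms. The next result shows that the oblivious assumption cannot be dropped from Theorem 1.

**Theorem 8** *Let $N\ge2$. If losses may depend on the learner's past actions, then every learner with announced leaders can be forced to have $\mathbb ER_T=\Omega(\min\{T,\sqrt{NT}\})$.*

Exp3.P has expected regret $O(\sqrt{NT\ln N})$ against such adversaries without announcements (Bubeck and Cesa-Bianchi, 2012, Chapter 3). Announcements therefore save at most a factor of order $\sqrt{\ln N}$ in this setting. Against an oblivious adversary they save a factor of order $N^{1/4}$ whenever $T\ge N$.

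## Appendix A. Missing proofs

**Proof of Lemma 2:** Let $\ell_{0,t}$ be the mean loss of the assistant's proposal. In an active round, conditionally on the past, $\widetilde\ell_{o,t}$ has mean $\ell_{o,t}$ and second moment at most $1/(\rho_tp_{o,t})$. In other rounds it is zero.

(i) By convexity, step 1 increases $\Phi$ by at most $\lambda_t$, since the new masses sum to one. Because $\Psi''$ is nondecreasing, for $x\ge0$ we have
$$\Psi(z-x)\le\Psi(z)-x\Psi'(z)+\tfrac12x^2\Psi''(z).$$
In an active round, subtracting the estimates therefore changes $\Phi$ by at most $-q_t\cdot\ell_t+Q_t/\rho_t$ in conditional expectation.

The assistant's ticket then has value at most $p_{0,t}/\gamma$. Since $e^x-1\le x+x^2$ on $[0,1]$, the bonus adds at most $p_{0,t}c_t+\gamma\le(\beta'+\gamma)/\rho_t$. Sum these changes, add $J$, and use that the final $\Phi$ is nonnegative.

(ii) The assistant's mass after step 1 of round $t$ is at most one. Hence
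$$S_t-S_s\le\frac{\ln(1/w)}\gamma+\sum_{s<u<t\text{ active}}(\widetilde\ell_{0,u}-c_u).$$
A term with $\rho_up_{0,u}<\beta'$ has $c_u=1$, so its conditional mean is nonpositive. The remaining terms have exactly the expectation on the left of (1), written for the assistant on $(s,t-1]$. That expectation is at most $L_{t-1}^*-L_s^*+a'\le L_t^*-L_s^*+a'$.

(iii) Put $i=m(t-1)$. The hypothesis rearranges to
$$S_t\le(1-\theta)\Big(S_s+\sum_{s<u<t}\widetilde\ell_{i,u}\Big)+\theta\Big(S_b+\sum_{b<u<t}\widetilde\ell_{i,u}\Big)+c .$$
The first sum has expectation at most $L_{i,t-1}-L_{i,s}\le L_t^*-L_s^*$. The second is bounded in the same way, with $b$ in place of $s$. ∎

**Proof of Theorem 3:** Fix an end time $\tau$ as in (1) and condition on the marks. All births, restarts and rates are now deterministic. By induction, let the assistant be an $(n',a_{n'},\beta_{n'})$-follower.

*Costs.* For every real $x$, the quantity $(e^{\nu x}-1)/\nu$ is nondecreasing in $\nu$. Since all rates are at least $\alpha$,
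$$\Psi_{y,\nu}(z)\ge(w/\alpha)e^{\alpha z},$$
with equality when $y=z$. Resetting an anchor, with or without a change of rate, thus has nonpositive cost. Each birth, including a possible restart, costs at most $wn/\gamma+w/\alpha+w/\gamma\le3/(n\gamma)$. Hence $J\le3/\gamma$.

Each ticket contributes at most $\Psi''/(2\Psi')$ to $Q_t$. The ratios $\Psi''/\Psi'$ sum to at most $\gamma$ within each of five groups: the plain tickets, the three kinds of adjustable tickets, and the assistant's ticket. So $Q_t\le5\gamma/2$. By Lemma 2(i), inequality (1) holds with threshold $\beta_n$ whenever $a$ is at least $3/\gamma$ plus the average of $G_\tau$ over the marks.

*A crude bound.* After step 1, a plain ticket has mass at most one, so its position is at most $3n\ln n/\gamma$. Lemma 2(iii) with $\theta=1$ gives $G_t\le G_b+3n\ln n/\gamma$, where $b<t$ is the birth of $m(t-1)$. Iterating reaches $G_0=0$ in at most $n$ steps. Therefore
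$$G_t\le M:=\frac{3n^2\ln n}{\gamma}=\frac{3\ln n}\alpha\qquad(t\le\tau). \tag{2}$$
This settles the case $n\le20$. Assume from now on that $n>20$.

*Using an adjustable ticket.* Suppose $m(t-1)$ is born by time $s$ and has constant rate $\nu$ in rounds $s+1,\dots,t$. Its anchor is at most $Z_s$ after the edits at time $s$, and does not increase through round $t$. After step 1 of that round, the mass constraint gives $\alpha y+\nu(z-y)\le3\ln n$. Thus
$$z\le(1-\alpha/\nu)Z_s+3\ln n/\nu .$$
Lemma 2(iii) and (2) now yield
$$G_t\le\max\{G_s,0\}+6\ln n/\nu . \tag{3}$$

*Good marks.* For each $t$ that is a birth before $\tau$ or equals $\tau$, consider the last $k$ distinct arms in $m(0),\dots,m(t-1)$. Consider also the last $k$ distinct old arms in $m(0),\dots,m(\tau-1)$. Discard any of these sets that has fewer than $k$ members. Call the marks *good* if they meet all the remaining sets.

There are at most $n+2$ sets, and they do not depend on the marks. The marks therefore fail to be good with probability at most
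$$(n+2)(1-k/n)^r\le(n+2)e^{-n^{1/5}}.$$
By (2), failure contributes $O(1/\gamma)$ to the average of $G_\tau$.

*The bound for good marks.* If at most $h$ births precede $\tau$, Lemma 2(ii) gives $G_\tau\le a_{n'}+3\ln n/\gamma$. Otherwise define the following times.

- $t_1=b_{h+1}$.
- $t_2$ is the last $t\in(t_1,\tau]$ with $m(t-1)$ old and marked, or $t_1$ if there is none.
- $t_4$ is the first birth in $[t_2,\tau)$, or $\tau$ if there is none.
- $t_3$ is the last $t\in(t_2,t_4]$ with $m(t-1)$ marked, or $t_2$ if there is none.

We bound the increase of $\max\{G,0\}$ across each resulting interval, skipping empty ones.

On $(0,t_1]$ there are $h$ leaders, so Lemma 2(ii) gives an increase of at most $a_{n'}+3\ln n/\gamma$.

On $(t_1,t_2]$, apply (3) to the old marked arm $m(t_2-1)$. On $(t_2,t_3]$, apply it to the marked arm $m(t_3-1)$. The latter was born before $t_2$, because $[t_2,t_4)$ contains no birth. Each application adds at most $6r\ln n/\gamma$.

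The arms $m(t_3),\dots,m(t_4-1)$ are unmarked, so by goodness fewer than $k$ of them are distinct. Each therefore has rate $\gamma/k$ from its first announcement in this range through round $t_4$. Start with $t=t_4$. Let $s\ge t_3$ be the first time with $m(s)=m(t-1)$, apply (3), and repeat with $t=s$ until $t=t_3$. No arm is used twice, so this interval adds at most $6k^2\ln n/\gamma$.

Finally, if $t_4<\tau$, then the restart rule makes $t_4$ the last restart before $\tau$. No old marked arm occurs in $m(t_4),\dots,m(\tau-1)$. By goodness, this range has at most $(n-h)+k\le n'$ distinct leaders. Lemma 2(ii) adds at most $a_{n'}+3\ln n/\gamma$.

Altogether,
$$G_\tau\le2a_{n'}+6(1+2r+k^2)\ln n/\gamma .$$

*The recursion.* We may thus take $a_n=2a_{n'}+O(n^{9/10}\ln n)/\eta$. Since $2n'/n\le1+4n^{-3/5}$, the numbers $x_n=\eta a_n/n$ satisfy
$$x_n\le(1+4n^{-3/5})\,x_{n'}+O(n^{-1/10}\ln n).$$
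Along the recursion, each size is at most $3/4$ of the preceding one. The sums of $n^{-3/5}$, $n^{-1/10}\ln n$ and $n^{-1/10}$ along it are therefore bounded by absolute constants. Hence $x_n=O(1)$ and $\beta_n=O(\eta)$. ∎

**Proof of Corollary 4:** Run $\mathcal F_2,\mathcal F_4,\mathcal F_8,\dots$, all with threshold raised to $C\eta$. Move to the next one at the time the current one hears more leaders than its capacity. These times are deterministic. If $n$ leaders occur in total, the capacities used sum to at most $4n$. Adding (1) over the runs proves the first claim.

For the second claim take $\rho_t=1$, and run $\mathcal F_{2^j}$ with $\eta_j=\min\{1,\sqrt{2^j/T}\}$. Its expected loss exceeds the increase of $L^*$ during its run by at most $C2^j/\eta_j+C\eta_jT$. This follows from (1) if $C\eta_j\le1$, and is trivial otherwise. The sum over runs is $O(\Lambda_T+\sqrt{T\Lambda_T})$, and $\Lambda_T\le T$. ∎

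**Proof of Theorem 5:** Condition on the marks. Every round is active, so Lemma 2(i) gives
$$\mathbb ER_T\le G_T+\mathbb E\Big[J+\sum_tQ_t\Big]+(C+1)\eta T. \tag{4}$$
The last term is $O(\sqrt{rT})$. We prove the same bound for the other two, on average over the marks.

*Marked, slow and assistant tickets.* A ticket $a/(c-z)$ of mass $x$ contributes at most $1/(c-z)=\sqrt{x/a}$ to $Q_t$. By the Cauchy–Schwarz inequality, the marked tickets contribute at most $\sqrt{r/T}$ and the slow tickets at most $1/\sqrt T$. Opening them costs $\sqrt{rT}$ and $NA/D=\sqrt T$, respectively. The assistant contributes at most $\eta/2$ to $Q_t$, and its starts cost at most $(W+1)w/\eta\le2/\eta$.

*Variance of the fast tickets.* Here $T\ge N^{30}$. Since $\kappa\Delta\le1/2$, we always have $B_0/2\le B\le B_0$. Fix an arm, and write $\delta=d-(1-\theta)\bar d$ and $F=B\bar d/\delta^2$ for the values after step 1. The arm's total mass is at least $2B\bar d/\delta^3+A/d^2$. Its fast ticket therefore contributes to $Q_t$ at most
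$$\frac{3F}{2B\bar d/\delta+A\delta^2/d^2}.$$
If $\delta\le N^{-8}\bar d$, the first term of the denominator is at least $N^{-16}A$. Otherwise $\delta/d\ge\delta/(\delta+\bar d)\ge N^{-8}/2$, and the second term is at least $N^{-16}A/4$. In both cases the contribution is at most $\kappa F$.

By convexity, step 4 lowers the total value of the fast tickets by at most $1$ in conditional expectation. Multiplying $B$ by $1-\kappa$ thus has expected cost at most $\kappa-\kappa\sum F$, where the sum is over arms. These edits cancel the contributions to $Q_t$, leaving a total of at most $\kappa T=12N^{15}\le12\sqrt T$.

*Other edits of the fast tickets.* At all times $d\ge\sqrt A$. Indeed, this holds initially, the slow mass is at most one after step 1, and step 4 only increases $d$. A reset therefore costs at most $B_0/(\theta^2\sqrt A)$. Raising $\bar d$ to $d=(1+x)\bar d$ costs
$$\frac{B}{\theta^2\bar d}\Big(\frac1{1+x}-\frac1{(1+x/\theta)^2}\Big)\le\frac{B}{\theta^2\bar d}\cdot\frac{2x}{\theta(1+x)}\le\frac{2B_0}{\theta^3}\Big(\frac1{\bar d}-\frac1d\Big),$$
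where we used $(1+x/\theta)^{-2}\ge1-2x/\theta$. These bounds telescope within a window. Over all arms and windows, the resets and raises cost at most
$$\frac{3NWB_0}{\theta^3\sqrt A}\le144\sqrt T.$$
The middle term of (4) is therefore $O(\sqrt{rT})$.

*The term $G_T$.* Let $t_1$ be the last round $t$ with $m(t-1)$ marked, and let $t_2$ be the end of its window. Set both to $0$ if there is no such round. A marked ticket always has position below $\sqrt{rT}$, so Lemma 2(iii) gives $G_{t_1}\le\sqrt{rT}$.

If $t_1<t_2$, then $\Delta>1$ and the fast tickets are present. In round $t_2$, the fast ticket of $m(t_2-1)$ satisfies
$$D-z>(1-\theta)\bar d\ge(1-\theta)(D-Z_{t_1}).$$
Since $\theta D=\sqrt T$, this gives $z\le(1-\theta)Z_{t_1}+\sqrt T$. Lemma 2(iii) with $b=0$ yields $G_{t_2}\le\sqrt{rT}+\sqrt T$.

Let $K$ count the distinct arms in $m(t_1),\dots,m(T-1)$. The assistant's last start is at $t_2$, so Lemma 2(ii) gives
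$$G_T\le G_{t_2}+(4CK+\ln W)/\eta .$$
If $K\ge j$, then the last $j$ distinct announced arms are all unmarked. Averaging over the marks,
$$\mathbb EK\le\sum_{j\ge1}e^{-jr/N}\le N/r\le r.$$
Since $\ln W=O(r)$ and $r/\eta=\sqrt{rT}$, the proof is complete. ∎

**Proof of Lemma 6:** If $k=1$, then $H=0$. Otherwise, generate the observations from successive hidden pulls using a separate independent list with the law of $\xi_t-\epsilon$. This is valid because $\xi_t$ affects no announcement and no other round. The event $\{H>n_0\}$ depends on the list only through its first $n_0$ entries.

Let $\mathbb P_0$ be the law obtained by giving the list density $f$ instead. By Lemma 9 below,
$$\mathbb P(H>n_0)\le\mathbb P_0(H>n_0)+2\pi\epsilon\sqrt{n_0}\le\mathbb P_0(H>n_0)+0.08 .$$
Under $\mathbb P_0$, all catch-up observations have density $f$. Given the history and the pairs already used, the hidden set is thus uniform among subsets of its size of the unused arms. There are at most $kv^2$ catch-up rounds, so $\mathbb E_0H\le kv^2\cdot2k/(N-2k)$. Since $n_0+1\ge v^2/100$, Markov's inequality gives
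$$\mathbb P_0(H>n_0)\le\frac{200k^2}{N-2k}\le0.09 .$$
Hence $\mathbb EH\le n_0+0.17kv^2\le kv^2/4$. ∎

**Proof of Theorem 7:** If $T\le3$, use zero losses until the last round. In that round give loss $0$ to a uniformly random arm and loss $1$ to the others. The expected regret is at least $1/2$.

Otherwise take
$$k=\max\big\{1,\ \lfloor\min\{\Lambda/2,\ \sqrt N/50,\ T/4\}\rfloor\big\},$$
so that $\Lambda_T\le2k\le\Lambda$. The regret equals the largest cumulative gain minus the learner's gain.

A duel has expected length $v^2$, so the $k$ stages have expected total length $2kv^2\le T/2$. With probability at least $1/2$ they all finish, and then the largest gain is at least $kv/8$. The largest gain is never negative, so its expectation is at least $kv/16$.

The signs contribute zero to the learner's expected gain. The extra gains contribute at most $k/64$. By Lemma 6, hidden pulls contribute $\epsilon\,\mathbb EH\le kv/32$. Therefore
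$$\mathbb ER_T\ge kv/64\ge\sqrt{kT}/256.$$
The adversary is oblivious, so for each learner some fixed sequence attains this bound. ∎

**Proof of Theorem 8:** Let $k=\lfloor\min\{N/6000,\,T/16\}\rfloor$. If $k=0$, the claim follows from Theorem 7. Otherwise $v\ge2$, and we modify the construction of Section 6.

Draw a uniformly random list of $4k$ distinct arms. Call any arm *spoiled* once it has been pulled $n_0+1$ times in catch-up rounds. A listed arm is *hidden* until it is spoiled or chosen for a duel. Each of the $k$ stages takes the first two hidden arms on the list as its pair. If there are not two, all further gains are zero. As before, the leader during a stage belongs to its pair.

Fix a position on the list, and let $E$ be the event that its arm $i$ is spoiled while hidden. Replace the law of the observations from $i$ while hidden by $f$. As in Lemma 6, this changes $\mathbb P(E)$ by at most $0.08$.

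After the replacement, until $i$ stops being hidden, the game can be coupled with the game in which $i$ is deleted from the list. Given the other entries, that game is independent of $i$. It spoils at most $kv^2/(n_0+1)\le100k$ arms. Thus
$$\mathbb P(E)\le0.08+\frac{100k}{N-4k}\le0.1 .$$

By Markov's inequality, with probability at least $0.8$ no more than $2k$ arms are spoiled while hidden. In that case every stage finds a pair. The stage lengths may be drawn in advance, and they sum to at most $T$ with probability at least $1/2$. So all stages finish with probability at least $0.3$, and the expected largest gain is at least $0.3kv/8$.

On the other hand, $\mathbb EH\le4k(n_0+0.1)\le0.14kv^2$. Therefore
$$\mathbb ER_T\ge(0.3-0.14)\frac{kv}8-\frac k{64}\ge0.09\,\frac{kv}8=\Omega(\sqrt{kT}).\qquad∎$$

## Appendix B. Additional claims

**Lemma 9** *The total variation distance between $n$ independent draws from $f$ and $n$ independent draws from $f(\cdot+\epsilon)$ is at most $2\pi\epsilon\sqrt n$.*

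**Proof** The function $\phi=\sqrt f$, extended by zero, is absolutely continuous on $\mathbb R$, and $\|\phi'\|_2=2\pi$. Hence $\|\phi-\phi(\cdot+\epsilon)\|_2\le2\pi\epsilon$. The affinity $a=\int\phi(x)\phi(x+\epsilon)\,dx$ therefore satisfies $1-a\le2\pi^2\epsilon^2$.

The product measures have affinity $a^n$. By the Cauchy–Schwarz inequality, their total variation distance is at most
$$\sqrt{1-a^{2n}}\le\sqrt{2n(1-a)}\le2\pi\epsilon\sqrt n.\qquad∎$$
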